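# Predicting unobserved extremes with heavy-tailed dynamic spatio-temporal models: the exact tail index of the optimal error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic spatio-temporal models with heavy-tailed innovations are used to reconstruct extreme episodes at times and places without data. We determine how often the best reconstruction makes a large error. The setting is a linear model with known transition and basis matrices, Gaussian measurement error, and innovation densities with two-sided power tails, such as regime-switching mixtures of stable and Gaussian laws. Let $d$, assumed finite, be the smallest number of innovations that can change the target without changing the data. If the innovations have a common tail index $\lambda$, the error of every linear predictor has tail index $\lambda$, whereas the optimal error has tail index
$$\lceil d/2\rceil\lambda+(\lfloor d/2\rfloor-1)_+\min(\lambda,1).$$
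We find the optimal error probability up to constant factors. The posterior median attains it even if the common index, the switching probabilities and the scales are misspecified. For unequal indices, we express the optimal index as a finite optimization problem. For nearest-neighbour dynamics on a sufficiently large planar grid, with one missing time in an otherwise fully observed record and a target away from the boundary, $d=6$. A field with Cauchy tails can then be interpolated with an error that has four finite moments, although the field has no mean.

**Keywords:** extremes · spatio-temporal · missing data · stable distribution · regime switching

## 1 Introduction

Records of air pollution, wind and rainfall have gaps, and the values most needed from a gap are often the extreme ones. Dynamic spatio-temporal models (DSTMs) are a natural tool for filling gaps, since an unobserved event leaves traces at later times and neighbouring sites (Cressie and Wikle, 2011).

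Yoo, Zhang, Wikle and Opitz (2025) adapted DSTMs to extremes by letting each innovation switch between a Gaussian law and a stable or variance-gamma law. They derived tail dependence coefficients and emphasized two practical uses: locating the onset of an extreme, even under misspecification, and predicting the field at a missing time. Their evidence for both uses is numerical. They also cautioned that switching in the innovations might not improve prediction. This leaves open how well an unobserved extreme can be recovered, and whether a heavy-tailed model helps to recover it.

Much of the prediction theory for processes with infinite variance concerns linear predictors. Examples are minimum-dispersion prediction (Cline and Brockwell, 1985), the Kalman–Lévy filter (Sornette and Ide, 2001) and stable analogues of kriging (Karcher et al., 2013; Spodarev et al., 2015). Stable regressions are known to be nonlinear in general, and conditional moments can exist when unconditional ones do not (Samorodnitsky and Taqqu, 1994). Conditional moments, however, concern fixed data. The frequency of large errors also depends on the rare data sets that have two very different explanations.

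The closest results we know of come from robust regression and sparse recovery. Jurečková (1981) and He et al. (1990) studied the finite-sample tails of estimators, and the latter related them to breakdown points. Mizera and Müller (1999) showed that Cauchy-type M-estimators attain the highest breakdown point for fixed designs. Donoho and Elad (2003) and Cohen et al. (2009) characterized sparse recovery through null vectors, and Gribonval et al. (2012) treated heavy-tailed signals under large random designs. Breakdown and null-space arguments count how many large shocks a method can tolerate. We show that this count gives the optimal index among Lipschitz predictors, but that the unrestricted optimum is usually larger.

Our contribution has three parts. Throughout, the transition and basis matrices are known, the measurement error is Gaussian, and the true innovations have two-sided power tails.

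First, we determine the optimal tail index of the prediction error for any finite record, any transition matrix, any pattern of missing data and any linear target. For a common innovation index we obtain the exact order of the error probability. It depends on the design through one integer and has a phase transition at the Cauchy index.

Second, we show that posterior quantiles attain this order. For a common index, they do so even when the index and the other distributional parameters are wrong.

Third, we compute the integer for nearest-neighbour and for generic dynamics. At an isolated missing time, propagation between knots raises the error index. When the knots evolve independently, or when the task is forecasting, no method raises it.

Section 2 gives background, and Section 3 describes the model and the prediction problem. Section 4 states the results and examples, and Section 5 discusses them. The proofs are in the appendices.

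## 2 Background on power tails and sparse null vectors

Write $\langle x\rangle=\max(1,|x|)$, and let $\|v\|_0$ count the nonzero entries of $v$. The relation $f\asymp g$ means that $f/g$ lies between two positive constants. This is required everywhere for densities, and for all large $x$ for tail probabilities. Constants $c,C>0$ may change from line to line. They may depend on the model and the predictor, but not on $x$ or the data.

**Definition 1 (Power-tailed vectors).** A random vector $w\in\mathbb R^J$ is *power-tailed* with indices $\lambda_1,\dots,\lambda_J>0$ if it has a density $f\asymp F$, where
$$F(w)=\prod_{j=1}^J\langle w_j\rangle^{-1-\lambda_j}.$$

Independent Student variables are power-tailed. So are independent stable variables with indices in $(0,2)$ and skewness parameters in $(-1,1)$, because their densities are continuous, positive and of order $|x|^{-1-\lambda_j}$ in both tails (Nolan, 2020).

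**Definition 2 (Ambiguity number).** Let $A$ be a matrix with $J$ columns and let $b\in\mathbb R^J$. A set $U\subseteq\{1,\dots,J\}$ is *ambiguous* if some $v$ supported in $U$ satisfies $Av=0$ and $b^\top v\ne0$. The *ambiguity number* $d$ is the smallest size of an ambiguous set, with $d=\infty$ if there is none.

This is a target-specific version of the spark of Donoho and Elad (2003). A closely related quantity is the security index of Sandberg et al. (2010).

For a set $S$ of columns, let $V_S$ be their span, $r(S)=\dim V_S$ and $\lambda(S)=\sum_{j\in S}\lambda_j$. We call $S$ *independent* if $r(S)=|S|$. A *circuit* is a minimal dependent set.

Every minimal ambiguous set $U$ is a circuit. Indeed, its vector $v$ has full support in $U$. If the null vectors supported in $U$ formed a space of dimension at least two, a nonzero one would be orthogonal to $b$, and subtracting a multiple of it from $v$ would shrink the support. Consequently,
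$$|U|\ge d\quad\text{and}\quad r(U)\ge d-1\qquad\text{for every ambiguous }U.\tag{1}$$

## 3 Extreme dynamic model with missing data

### 3.1 Dynamic spatio-temporal model

With $K$ basis functions and $\alpha_{-1}=0$, consider
$$\alpha_t=M\alpha_{t-1}+\omega_t,\qquad Y_t=\Phi_t\alpha_t+\epsilon_t,\qquad t=0,\dots,T.\tag{2}$$
The rows of $\Phi_t$ contain the basis functions at the sites observed at time $t$, so $\Phi_t$ is empty at a missing time. The errors $\epsilon_t$ are centred, jointly Gaussian and independent of the innovations.

In the stable version of the model of Yoo et al. (2025), the $\omega_{kt}$ are independent given binary labels $u_{kt}$. An innovation is stable with index $\lambda_k<2$ if its label is one, and Gaussian otherwise. Suppose that the skewness parameters lie in $(-1,1)$ and that the event that all labels equal one has positive probability. The vector of all innovations is then power-tailed. That event gives the lower bound on the density, and the upper bound holds because Gaussian densities are dominated by power tails. The labels may be dependent and nonstationary.

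### 3.2 Additive structure of the prediction problem

The target may be a field value $Z=\phi^\top\alpha_\tau$, with or without measurement error. It may also be an innovation $Z=\omega_{k\tau}$, which corresponds to identifying an onset. Stacking the innovations gives
$$Y=Aw+G,\qquad Z=b^\top w+G_0,\tag{3}$$
where $w$ is power-tailed and $(G,G_0)$ is an independent, centred, possibly degenerate Gaussian vector. Innovations known to be Gaussian can be placed in $(G,G_0)$, so (3) also covers the model conditional on its labels.

We study the optimal error probability
$$R(x)=\inf_g\Pr\{|Z-g(Y)|>x\}.$$
The infimum is over all measurable predictors, which may depend on $x$ and on the true distribution.

If $d=\infty$, then $b$ lies in the row space of $A$, and some linear predictor has Gaussian error. **We assume from now on that $d<\infty$.**

In model (2), call a sequence $(z_t)$ *hidden* if $\Phi_tz_t=0$ for every $t$. Its *weight* is $\sum_t\|z_t-Mz_{t-1}\|_0$, with $z_{-1}=0$. When all innovations belong to $w$ and $Z=\phi^\top\alpha_\tau$, the number $d$ is the least weight of a hidden sequence with $\phi^\top z_\tau\ne0$.

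A *working model* has the form (3) with the true $A$ and $b$, but possibly a different innovation density and a different Gaussian law. We require the true law of $Y$ to be absolutely continuous with respect to its working law, so that the working posterior is defined almost surely. This is automatic when both models have nondegenerate measurement error. Error probabilities are always computed under the true model.

## 4 Theoretical properties of optimal prediction

### 4.1 Innovations with a common tail index

**Theorem 4.1 (Exact order of the optimal error).** *In model (3), suppose that all indices equal $\lambda>0$ and that $d<\infty$. Put*
$$\gamma=\lceil d/2\rceil\lambda+(\lfloor d/2\rfloor-1)_+\min(\lambda,1),\tag{4}$$
$$m=\begin{cases}d-3,&\lambda=1,\ d\ge4,\\ (d-3)/2,&\lambda>1,\ d\ge5\text{ odd},\\ 0,&\text{otherwise.}\end{cases}$$
*Then*
$$R(x)\asymp x^{-\gamma}(\log x)^m.$$
*Moreover, let $\widehat Z$ be the posterior median of $Z$, or its posterior quantile at any fixed level in $(0,1)$, under a working model that is power-tailed with any common index $\lambda'>0$. Then*
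$$\Pr(|Z-\widehat Z|>x)\asymp x^{-\gamma}(\log x)^m.$$

Formula (4) has a simple interpretation for $d\ge2$. A large error occurs when the data have two comparably likely explanations with different values of $Z$. Producing $k$ shocks of size $x$ in a circuit of size $d$ has probability of order $x^{-k\lambda}$. For $k$ other shocks to imitate them, $d-1-k$ coincidences are needed, each with probability of order $1/x$. Minimizing $k\lambda+d-1-k$ over $\lceil d/2\rceil\le k\le d-1$ gives (4). A shock is more likely than a coincidence exactly when $\lambda<1$.

The theorem has three direct consequences.

1. Some predictor has an error with finite $p$th moment if and only if $p<\gamma$. By Jensen's inequality, the correctly specified posterior mean has this property for $1\le p<\gamma$. In particular, the minimum mean squared error is finite exactly when $\gamma>2$.
2. We have $\Pr(|Z|>x)\asymp x^{-\lambda}$. Errors of size $x$ can therefore be made negligibly rare relative to extremes of size $x$ exactly when $d\ge3$. In that case $\widehat Z/Z\to1$ in probability, conditionally on $|Z|>x$.
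3. The width of a central credible interval of fixed level exceeds $x$ with probability $O\{R(x)\}$.

### 4.2 Innovations with general tail indices

Call a pair $(S,S')$ *admissible* if both sets are independent and $S\cup S'$ is ambiguous. For independent sets, define
$$\psi(S,S')=\lambda(S)+r(S\cup S')-|S'|.$$
The first term is the cost of shocks on $S$. The remaining terms count the coincidences needed for $S'$ to imitate them.

A *chain* is a list of distinct admissible pairs $(S_i,S_i')$ in which both sets decrease with $i$. Put
$$\gamma_1=\min\ \max\Big\{\sum_i\theta_i\psi(S_i,S_i'),\ \sum_i\theta_i\psi(S_i',S_i)\Big\},\tag{5}$$
where the minimum is over chains and probability vectors $\theta$. Also put $\gamma_0=\min\{\lambda_j:\{j\}\text{ is ambiguous}\}$. An empty minimum is $\infty$.

**Theorem 4.2 (Optimal index for unequal tails).** *In model (3), allow arbitrary indices $\lambda_j>0$, suppose that $d<\infty$, and put $\gamma=\min(\gamma_0,\gamma_1)$. Let $\widehat Z$ be a posterior quantile of fixed level under a power-tailed working model with the same indices. For large $x$,*
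$$cx^{-\gamma}\le R(x)\le\Pr(|Z-\widehat Z|>x)\le Cx^{-\gamma}(\log x)^{2\operatorname{rank}A}.$$

Since $\psi$ increases with the indices, $\gamma$ lies between the values of (4) at $\min_j\lambda_j$ and at $\max_j\lambda_j$.

Chains are needed because the most likely confusion can involve shocks of different orders of magnitude. Suppose that the columns form one ambiguous circuit with indices $(1,1,3/2)$. The best single pair gives $5/2$. Weights $3/4$ and $1/4$ on $(\{1,2\},\{1,3\})$ and $(\{1,2\},\{3\})$ give the optimum, $9/4$.

### 4.3 Linear, Lipschitz and variance-gamma predictors

**Proposition 4.3.** *Under the assumptions of Theorem 4.1:*

(i) *Every affine predictor $g$ satisfies $\Pr\{|Z-g(Y)|>x\}\asymp x^{-\lambda}$.*

(ii) *Every Lipschitz predictor has error probability at least $cx^{-\lceil d/2\rceil\lambda}$, and some Lipschitz predictor attains this order.*

Part (i) covers kriging and Kalman smoothing with fixed parameters. Part (ii) is the rate suggested by breakdown points and sparse recovery. The posterior median has a strictly larger index than every Lipschitz predictor when $d\ge4$.

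We say that (2) has an *isolated gap* if nothing is observed at one time $\tau<T$ and $\Phi_t$ has rank $K$ at every other time. The next result shows that the robustness in Theorem 4.1 does not extend to exponential-tailed working models.

**Proposition 4.4.** *Suppose that (2) has an isolated gap, that its innovations are power-tailed with common index $\lambda$, and that $\max_k\sum_i|M_{ik}|<1$. Let $Z=\phi^\top\alpha_\tau$ with $\phi\ne0$. If the working innovation density is $\asymp\exp(-a\|w\|_1)$ for some $a>0$, then its posterior median stays within a constant of a linear predictor. Its error probability is therefore $\asymp x^{-\lambda}$.*

The variance-gamma mixture of Yoo et al. (2025) has such a density when its asymmetry is zero and its spread is the same at all knots.

### 4.4 Long-term records

The same order holds for an infinite record. Recall that $(M,\Phi)$ is *observable* if $\Phi M^lz=0$ for $0\le l<K$ implies $z=0$.

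**Theorem 4.5.** *Consider the stationary version of (2) on $t\in\mathbb Z$, with spectral radius of $M$ less than one and independent, identically distributed innovation vectors that are power-tailed with common index $\lambda$. Suppose that $\Phi_t=\Phi$ for all but finitely many $t$, with $(M,\Phi)$ observable. Let $Z=\phi^\top\alpha_0$, and let $d<\infty$ be the least weight of a finitely supported hidden sequence with $\phi^\top z_0\ne0$.*

*The optimal error probability given the entire record is $\asymp x^{-\gamma}(\log x)^m$, with $\gamma$ and $m$ as in Theorem 4.1. A predictor that uses one fixed finite window attains this order.*

### 4.5 Examples

**Theorem 4.6 (Ambiguity numbers of dynamic models).**

(i) *Let the knots form a rectangular grid with at least ten rows and ten columns. Suppose that $M_{ik}\ne0$ exactly when $i=k$ or the two knots are horizontal or vertical neighbours. Suppose that (2) has an isolated gap and that $\phi\ne0$ vanishes on the boundary knots. Then $d=6$ for $Z=\phi^\top\alpha_\tau$.*

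(ii) *In the stationary model, let $\Phi_t=\Phi\in\mathbb R^{N\times K}$ for all $t$, with $1\le N<K$. For Lebesgue-almost every $(M,\Phi)$, the pair is observable and $d=K+N+1$ for every $\phi$ outside the row space of $\Phi$.*

Part (i) uses the transition structure that Yoo et al. (2025) fitted to particulate matter data. It also applies to the onset $Z=\omega_{k\tau}$ at an interior knot, because this target has the same ambiguous sets as $\alpha_{k\tau}$. Table 1 compares it with two simpler designs, whose ambiguity numbers follow directly from the definition.

**Table 1.** Best tail index of the error for a common innovation index $\lambda$.

| Design | $d$ | Linear | Lipschitz | Unrestricted |
|---|---|---|---|---|
| Forecast beyond the last observed time | 1 | $\lambda$ | $\lambda$ | $\lambda$ |
| Isolated gap, invertible diagonal $M$ | 2 | $\lambda$ | $\lambda$ | $\lambda$ |
| Isolated gap, as in Theorem 4.6(i) | 6 | $\lambda$ | $3\lambda$ | $3\lambda+2\min(\lambda,1)$ |

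In the last row, the optimal mean squared error is finite exactly when $\lambda>2/5$. At $\lambda=1$, the error probability falls from order $x^{-1}$ for a linear smoother to order $x^{-5}(\log x)^3$ for the posterior median.

Part (ii) describes a sparse monitoring network. For generic $\Phi$ and $M=0$, the ambiguity number is $N+1$. Generic dynamics thus add $K$ to it, even with a single station. The value $K+N+1$ parallels the generalized Singleton bound for convolutional codes (Rosenthal and Smarandache, 1999).

## 5 Discussion and conclusion

In a linear DSTM with a common power-tail index, the recoverability of an extreme depends on how many innovations are needed to hide it. When one or two suffice, no predictor improves on the linear tail index, in line with the caution of Yoo et al. (2025). When three or more are needed, a power-tailed posterior reduces the frequency of large errors by a power of their size.

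Theorem 4.1 also applies to a full-rank regression $X\beta+w$. An equivariant estimator of $c^\top\beta$ is the least squares estimator minus a function of the residuals. The theorem therefore gives its best possible error tail, with $d=\min\{\|X\beta\|_0:c^\top\beta\ne0\}$. For a location parameter, $d$ is the sample size.

The results have limits. They are asymptotic in the size of the error, and the constants can be large when the coupling between knots is weak. We have not treated estimation of $M$, heavy-tailed measurement error, one-sided innovations, or the cost of computing the posterior. For unequal indices, we have not determined the logarithmic factor or the effect of misspecifying the indices.

## Appendix A. Reduction to pairs of bases

Let $V$ be the column space of $A$, with dimension $r$. A *basis* is an independent set $B$ of size $r$. For $y\in V$, let $w^B(y)$ be the solution of $Aw=y$ supported on $B$. Put
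$$F_B(y)=F\{w^B(y)\},\qquad F_*=\max_BF_B,\qquad L_B(y)=b^\top w^B(y).$$
Each basis is a candidate explanation of the data, much like a hitting scenario in a max-linear model (Wang and Stoev, 2011). Define
$$I_{B,B'}(x)=\int_V\min(F_B,F_{B'})\,\mathbf 1\{|L_B-L_{B'}|>x\}\,dy,\qquad I(x)=\sum_{B,B'}I_{B,B'}(x).$$
Let $\gamma_2=\min\{\lambda(U):U\text{ is ambiguous}\}$.

**Lemma A.1.** *Let $\widehat Z$ be a posterior quantile of fixed level under a power-tailed working model whose function $\widetilde F$ is a positive power of $F$. For large $x$,*
$$R(x)\ge c\{I(8x)+x^{-\gamma_0}\}-e^{-cx^2},\tag{6}$$
$$\Pr(|Z-\widehat Z|>x)\le C\{I(x/6)+x^{-\gamma_2}\}.\tag{7}$$

The working models of Theorems 4.1 and 4.2 satisfy this hypothesis, with powers $(1+\lambda')/(1+\lambda)$ and $1$, respectively.

*Proof.* **Step 1: removing the Gaussian terms.** Let $P$ be the orthogonal projection onto $V^\perp$, so that $PY=PG$. Gaussian regression gives
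$$G=\Gamma PG+G',\qquad G_0=h^\top PG+G_0',$$
with $(G',G_0')$ independent of $PG$. The centred vector $PG'$ is both a function of $PG$ and independent of it, so it is zero. Hence $G'=A\eta$ for the Gaussian vector $\eta=A^+G'$. With $W=w+\eta$ and $\zeta=G_0'-b^\top\eta$, we obtain
$$y:=Y-\Gamma PY=AW,\qquad Z-h^\top PY=b^\top W+\zeta.\tag{8}$$
The data are equivalent to $(y,PY)$, and $PY$ is independent of $(W,\zeta)$.

Since $\langle s+t\rangle\le2\langle s\rangle\langle t\rangle$, the ratio $F(W-\eta)/F(W)$ lies between $1/Q(\eta)$ and $Q(\eta)$, where $Q(\eta)=\prod_j(2\langle\eta_j\rangle)^{1+\lambda_j}$. Thus $W$ has density $\asymp F$. Bayes' formula also gives
$$\Pr(|\zeta|>t\mid W)\le C\,\mathrm E[Q(\eta);\,|\zeta|>t],\tag{9}$$
which tends to zero uniformly in $W$ as $t\to\infty$.

**Step 2: coordinates for a basis.** For $j\notin B$, let $v^j$ be the null vector supported in $B\cup\{j\}$ with $v^j_j=1$. The map $W\mapsto(y,\xi)=(AW,W_{B^c})$ is a linear bijection, with inverse
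$$W=w^B(y)+\sum_{j\notin B}\xi_jv^j.\tag{10}$$
It follows that
$$F(W)\asymp F_B(y)\quad\text{and}\quad|b^\top W-L_B(y)|\le C\qquad\text{when }\|\xi\|_\infty\le1.\tag{11}$$

Let $\Omega_B$ be the set where $|W_i|\ge|W_j|$ for all $j\notin B$ and all $i\in\operatorname{supp}v^j$. These sets cover $\mathbb R^J$. To see this, choose $B$ to maximize $\sum_{i\in B}|W_i|$, and note that exchanging $i\in B\cap\operatorname{supp}v^j$ for $j$ gives another basis.

On $\Omega_B$, (10) implies $|w_i^B(y)|\le C|W_i|$ for $i\in B$. Therefore
$$F(W)\le CF_B(y)\prod_{j\notin B}\langle\xi_j\rangle^{-1-\lambda_j}\qquad\text{on }\Omega_B.\tag{12}$$
By (11) and (12), the density of $y$ is $\asymp F_*$.

**Step 3: the lower bound.** For any predictor $g(y)$, any basis $B$ and large $x$, (11) gives
$$\Pr\{|b^\top W-g(y)|>x\}\ge c\int F_B\,\mathbf 1\{|g-L_B|>2x\}\,dy.$$
Wherever $|L_B-L_{B'}|>4x$, the indicator equals one for $B$ or for $B'$. The error probability is thus at least $cI(4x)$.

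If $\{j\}$ is ambiguous, then $y$ does not depend on $W_j$. Given the other coordinates, the error is at most $x$ only for $W_j$ in an interval of length $2x/|b_j|$. The complement of this interval has conditional probability at least $cx^{-\lambda_j}$.

Both bounds are uniform in $g$, so they remain true if $g$ also uses the independent variable $PY$. Apply them at $2x$ and subtract $\Pr(|\zeta|>x)$ to obtain (6).

**Step 4: locating posterior quantiles.** Apply Steps 1 and 2 to the working model. From now on $\Gamma$, $h$ and $y$ refer to that model. By (12), the working posterior satisfies
$$\Pi(W\in\Omega_B,\ \xi\in E\mid y)\le C\,\frac{\widetilde F_B(y)}{\widetilde F_*(y)}\,\mu_B(E),$$
where $\mu_B$ is a finite measure that does not depend on $y$.

Together with (9), this shows the following. For a small $c$ and a large $C$, all but an arbitrarily small part of the posterior mass of $b^\top W+\zeta$ lies within $C$ of the points $L_B(y)$ with $\widetilde F_B\ge c\widetilde F_*$. The bound is uniform in $y$. Since $\widetilde F$ is a power of $F$, we can write $\widehat Z=h^\top PY+g(y)$, where
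$$\operatorname{dist}\big(g(y),\ \operatorname{conv}\{L_{B'}(y):F_{B'}(y)\ge cF_*(y)\}\big)\le C.\tag{13}$$

**Step 5: the upper bound.** Under the true model, $y=Aw+G-\Gamma PG$ lies in $V$ almost surely, by absolute continuity. Hence (8) holds with $W=w+A^+(G-\Gamma PG)$ and some Gaussian $\zeta$. As in Step 1, this $W$ has density $\asymp F$.

The term $\zeta$ has a Gaussian tail, so it suffices to bound the probability that $W\in\Omega_B$ and $|b^\top W-g(y)|>x/2$. For large $x$, (13) leaves two possibilities.

- We have $|b^\top W-L_B(y)|>x/6$. By (10), some $j$ with $b^\top v^j\ne0$ has $|W_j|>cx$. By the definition of $\Omega_B$, every coordinate in the ambiguous set $\operatorname{supp}v^j$ then exceeds $cx$ in modulus. This has probability at most $Cx^{-\gamma_2}$.
- We have $|L_B-L_{B'}|>x/6$ for some $B'$ with $F_{B'}\ge cF_*$. Then $F_B\le C\min(F_B,F_{B'})$, and (12) bounds the probability by $CI(x/6)$.

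Summing over $B$ proves (7). ∎

## Appendix B. The case of general tail indices

We estimate $I_{B,B'}$ by a dyadic decomposition, in the spirit of power counting (Weinberg, 1960). Fix $B$ and $B'$, and put $L=L_B-L_{B'}$. If $L=0$ the integral vanishes, so assume that $L\ne0$.

For vectors $a=(a_i)_{i\in B}$ and $a'=(a'_i)_{i\in B'}$ of nonnegative integers, define
$$D(a,a')=\{y:\ |w_i^B(y)|\le2^{a_i}\ (i\in B),\ \ |w_i^{B'}(y)|\le2^{a_i'}\ (i\in B')\}.$$
For integers $s\ge0$, let $S_s=\{i\in B:a_i\ge s\}$ and $S_s'=\{i\in B':a_i'\ge s\}$. Put
$$\Psi=\sum_{s\ge1}\psi(S_s,S_s'),\qquad\Psi'=\sum_{s\ge1}\psi(S_s',S_s).$$
Let $s^*$ be the largest $s$ for which $S_s\cup S_s'$ is ambiguous.

**Lemma B.1.** *Uniformly in $a$ and $a'$, the set $D=D(a,a')$ satisfies*
$$2^{-\sum_i(1+\lambda_i)a_i}\operatorname{vol}D\asymp2^{-\Psi},\qquad2^{-\sum_i(1+\lambda_i)a_i'}\operatorname{vol}D\asymp2^{-\Psi'}.$$
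*Moreover, $|L|\le C2^{s^*}$ on $D$, and $|L|\ge c2^{s^*}$ on a subset of $D$ with volume at least $c\operatorname{vol}D$.*

*Proof.* The spaces $H_s=V_{S_s}\cap V_{S_s'}$ decrease from $H_0=V$ to $\{0\}$. Choose an orthonormal basis $u_1,\dots,u_r$ of $V$ such that each $H_s$ is spanned by some of its elements. Put
$$s_\nu=\max\{s:u_\nu\in H_s\},\qquad E=\Big\{\sum_\nu t_\nu u_\nu:\ |t_\nu|\le2^{s_\nu}\Big\}.$$
We claim that $cE\subseteq D\subseteq CE$.

The vector $w^B(u_\nu)$ is bounded and is supported where $a_i\ge s_\nu$. The same holds for $B'$, and this gives the first inclusion.

If $y\in D$, its distances from $V_{S_s}$ and $V_{S_s'}$ are at most $C2^s$. The sum of these distances and the distance from $H_s$ are seminorms with the same kernel, so they are equivalent. Only finitely many pairs of subspaces occur, so $\operatorname{dist}(y,H_s)\le C2^s$ uniformly. Since $u_\nu\perp H_{s_\nu+1}$, we obtain $|u_\nu^\top y|\le C2^{s_\nu}$. This is the second inclusion.

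It follows that $\operatorname{vol}D\asymp2^{\sum_{s\ge1}\dim H_s}$. The volume formulas now follow from
$$\dim H_s=|S_s|+|S_s'|-r(S_s\cup S_s'),\qquad\sum_i(1+\lambda_i)a_i=\sum_{s\ge1}\{|S_s|+\lambda(S_s)\}.$$

Next, $L$ is nonzero on $H_s$ exactly when $S_s\cup S_s'$ is ambiguous. In one direction, use the null vector $w^B(y)-w^{B'}(y)$. In the other, write a null vector as $v=z-z'$, with $z$ supported in $S_s$ and $z'$ in $S_s'$. Then $y=Az=Az'\in H_s$ and $L(y)=b^\top v$.

Hence $L(u_\nu)=0$ when $s_\nu>s^*$, which gives the upper bound on $|L|$. Again because only finitely many subspaces occur, some $u_\nu\in H_{s^*}$ has $|L(u_\nu)|\ge c$. Integrating first along this direction shows that $|L|\ge c2^{s^*}$ on at least half of the box $cE$. ∎

Assign to each $y$ the integers $a_i=\lceil\log_2\langle w_i^B(y)\rangle\rceil$, and define $a'$ likewise. Then $y\in D(a,a')$ and $F_B(y)\asymp2^{-\sum(1+\lambda_i)a_i}$, and similarly for $B'$. Lemma B.1 gives
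$$I_{B,B'}(x)\le C\sum_{a,a':\ s^*\ge n}2^{-\max(\Psi,\Psi')},\qquad n=\lfloor\log_2x-C\rfloor.\tag{14}$$
Conversely, $F_B\ge2^{-\sum(1+\lambda_i)a_i}$ throughout $D(a,a')$, and similarly for $B'$. Thus
$$I_{B,B'}(x)\ge c\,2^{-\max(\Psi,\Psi')}\qquad\text{whenever }s^*\ge\log_2x+C.\tag{15}$$

*Proof of Theorem 4.2.* First, $\gamma\le\gamma_2$. For an ambiguous singleton, this follows from the definition of $\gamma_0$. For a larger ambiguous circuit $U$, take distinct $i,j\in U$. The pair $(U\setminus\{i\},U\setminus\{j\})$ is admissible, and both of its costs are less than $\lambda(U)$.

In each term of (14), the pairs at levels $1,\dots,n$ are admissible and nested. Their relative frequencies are feasible in (5), and the other levels have nonnegative cost. Thus $\max(\Psi,\Psi')\ge\gamma n$.

Since $\psi(S,S')\ge\lambda(S)$, we also have $\max(\Psi,\Psi')\ge l\min_j\lambda_j$, where $l$ is the largest entry of $(a,a')$. There are at most $(l+1)^{2r}$ vectors with largest entry at most $l$. Splitting (14) at $l=Cn$ for a large $C$ gives $I(x)\le Cn^{2r}2^{-\gamma n}$. The upper bound follows from (7).

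If $\gamma=\gamma_0$, the lower bound follows from (6). Otherwise, take a chain and weights attaining (5), and extend its largest sets to bases $B$ and $B'$. Define $a$ and $a'$ by repeating the $i$th pair on $\lceil\theta_in\rceil$ successive levels, where now $n=\lceil\log_2x+C\rceil$. Then $s^*\ge n$ and $\max(\Psi,\Psi')\le\gamma n+O(1)$. Apply (15) and (6). ∎

## Appendix C. The case of a common tail index

*Proof of Theorem 4.1.* If $d=1$, then $\gamma_0=\gamma_2=\lambda$ and
$$I(x)\le C\sum_B\int_{\|y\|>cx}F_B\,dy\le Cx^{-\lambda}.$$
Lemma A.1 gives the result.

Let $d\ge2$. Then $\gamma_2=d\lambda>\gamma$, so by Lemma A.1 it suffices to prove that $I(x)\asymp x^{-\gamma}(\log x)^m$.

**Upper bound.** In a term of (14), write $k_s=|S_s|$, $k_s'=|S_s'|$ and $r_s=r(S_s\cup S_s')$. For $s\le n$, (1) and independence give
$$r_s\ge d-1,\qquad k_s+k_s'\ge d,\qquad k_s,k_s'\le r_s.\tag{16}$$

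Set $\theta=1/2$, unless $\lambda>1$ and $d$ is odd. In that case set $\theta=\lambda/(1+\lambda)$. By symmetry between the two bases, we may then restrict the sum to $k_n\ge(d+1)/2$, which implies $k_s\ge(d+1)/2$ for every $s\le n$.

Define the cost of level $s$ by
$$\kappa_s=\theta\psi(S_s,S_s')+(1-\theta)\psi(S_s',S_s).$$
For $\theta=1/2$ it equals $r_s+(\lambda-1)(k_s+k_s')/2$. For $\theta=\lambda/(1+\lambda)$ it equals $r_s+(\lambda-1)k_s$.

By (16), $\kappa_s\ge\gamma$ for $s\le n$. Call such a level *tight* if equality holds. Tightness forces $r_s=d-1$ and the following conditions.

| Case | Condition at a tight level | $q$ |
|---|---|---|
| $\lambda<1$ | $k_s=k_s'=d-1$ | $1$ |
| $\lambda=1$ | $d\le k_s+k_s'\le2d-2$ | $d-1$ |
| $\lambda>1$, $d$ even | $k_s+k_s'=d$ | $1$ |
| $\lambda>1$, $d$ odd | $k_s=(d+1)/2$ and $(d-1)/2\le k_s'\le d-1$ | $(d+1)/2$ |

In each case, $k_s+k_s'$ is confined to $q$ consecutive integers, and $m=(q-2)_+$.

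We have $\Psi-\Psi'=(1+\lambda)\Delta$, where $\Delta=\sum_{s\ge1}(k_s-k_s')$. Let $l$ count the levels $s\le n$ that are not tight, together with the levels $s>n$ at which either set is nonempty. The former have $\kappa_s>\gamma$ and the latter have $\kappa_s>0$. Only finitely many pairs exist, so there is an $\varepsilon>0$ such that
$$\max(\Psi,\Psi')\ge\sum_{s\ge1}\kappa_s+\min(\theta,1-\theta)|\Psi-\Psi'|\ge\gamma n+\varepsilon l+\varepsilon|\Delta|.\tag{17}$$

Fix which distinct pairs occur at levels up to $n$ and which occur above $n$. There are finitely many choices. By nesting, $(a,a')$ is then determined by the multiplicities of these pairs.

Fix also the multiplicities that contribute to $l$. The remaining multiplicities belong to $q'\le q$ tight pairs and have a fixed sum, which is at most $n$. We claim that the sum of $2^{-\varepsilon|\Delta|}$ over them is at most $Cn^m$. This is clear if $q'\le1$. Otherwise there are two cases.

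- Two tight pairs have different values of $k-k'$. Fix the other $q'-2$ multiplicities. As the remaining total is divided between these two pairs, $\Delta$ runs through an arithmetic progression with nonzero integer step. That sum is bounded, so the total is at most $Cn^{q'-2}$.
- All tight pairs have the same $k-k'$. Their values of $k+k'$ then differ by at least two, so $2(q'-1)\le q-1$. As $q'\ge2$, this implies $q'-1\le q-2$. There are at most $Cn^{q'-1}\le Cn^m$ terms.

Finally, summing $2^{-\varepsilon l}$ over the other multiplicities gives a finite product of convergent geometric series. By (14) and (17), $I(x)\le Cn^m2^{-\gamma n}$.

**Lower bound when $m=0$.** Let $U$ be an ambiguous circuit of size $d$. Take $k=d-1$ if $\lambda\le1$, and $k=\lceil d/2\rceil$ otherwise. Choose two $k$-element subsets of $U$ whose union is $U$. They form an admissible pair, and both costs equal $d-1+(\lambda-1)k=\gamma$. Repeating this pair on $\lceil\log_2x+C\rceil$ levels in (15) gives $I(x)\ge cx^{-\gamma}$.

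**Lower bound when $m>0$.** Here $d\ge4$. Relabel and rescale the coordinates so that $U=\{1,\dots,d\}$ and its null vector $v$ equals one on $U$. This changes $F$ only by bounded factors.

Extend $\{2,\dots,d\}$ to a basis $B$, and let $B'=(B\setminus\{d\})\cup\{1\}$. In the coordinates $z=w^B(y)$,
$$w^{B'}(y)=z-z_dv,\qquad L(y)=z_d\,b^\top v.$$
Choose $n$ with $2^n\asymp x$ and $2^{n+2}|b^\top v|>x$. Restrict $z_d$ to $[2^{n+2},2^{n+3}]$ and the coordinates in $B\setminus U$ to $[-1,1]$.

Split $\{2,\dots,d-1\}$ into two groups, of sizes $p=\lceil d/2\rceil-1$ and $p'=\lfloor d/2\rfloor-1$. For integers $0\le a_j\le n$, require that $z_j\in[2^{a_j},2^{a_j+1})$ in the first group and $z_d-z_j\in[2^{a_j},2^{a_j+1})$ in the second. Let $\sigma$ and $\sigma'$ be the sums of the $a_j$ over the two groups.

Different vectors $a$ give disjoint cells, and $|L|>x$ on each. A cell has volume $\asymp2^{n+\sigma+\sigma'}$, and on it
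$$F_B\asymp2^{-(1+\lambda)\{n(1+p')+\sigma\}},\qquad F_{B'}\asymp2^{-(1+\lambda)\{n(1+p)+\sigma'\}}.$$
Keep the cells with $\sigma-\sigma'=n(p-p')$, on which these two quantities are comparable.

If $\lambda=1$, each such cell contributes $\asymp2^{-n(d-1)}$ to $I_{B,B'}(x)$. The constraint has coefficients $\pm1$. After division by $n$, it passes through the interior of $[0,1]^{d-2}$, because $-p'<p-p'<p$. Hence there are at least $cn^{d-3}$ cells.

If $\lambda>1$ and $d$ is odd, keep only the cells with $\sigma'=0$ and $\sigma=n$. Each contributes
$$\asymp2^{2n-(1+\lambda)n(d+1)/2}=2^{-\gamma n},$$
and there are $\binom{n+p-1}{p-1}\asymp n^{(d-3)/2}$ of them.

In both cases $I(x)\ge cx^{-\gamma}(\log x)^m$. ∎

## Appendix D. Restricted predictors

*Proof of Proposition 4.3.* (i) The error of an affine predictor is $\beta^\top w$ plus an independent Gaussian variable. Since $b$ is outside the row space of $A$, we have $\beta\ne0$. A union bound gives the upper estimate. Conditioning on everything except one coordinate with $\beta_j\ne0$ gives the lower estimate.

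(ii) Take $v$ with $Av=0$, $b^\top v=1$ and $\|v\|_0=d$. Write $v=z-z'$, where each vector has at most $\lceil d/2\rceil$ nonzero entries. Since $Az=Az'$, the value $g(4xAz)$ is at distance at least $2x$ from $4xb^\top z$ or from $4xb^\top z'$. Suppose the former; the other case is symmetric.

For a small $\varepsilon$ depending on the Lipschitz constant, the error exceeds $x$ whenever $\|w-4xz\|_\infty\le\varepsilon x$ and $\|(G,G_0)\|\le\varepsilon x$. This event has probability at least $cx^{-\lceil d/2\rceil\lambda}$.

For attainment we use the null-space argument of Cohen et al. (2009). Let $k=\lceil d/2\rceil-1$, so that $2k<d$. On each set of at most $2k$ coordinates, $b^\top v$ vanishes whenever $Av$ does. Hence $|b^\top v|\le C\|Av\|$ when $\|v\|_0\le2k$.

The rule $g(Az)=b^\top z$ for $\|z\|_0\le k$ is therefore well defined and Lipschitz. It extends to a Lipschitz function on the whole space (McShane, 1934). Let $z$ retain the $k$ entries of $w$ with largest modulus. Then
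$$|Z-g(Y)|\le C(\|w-z\|+\|G\|+|G_0|).$$
Apart from an event with Gaussian tail probability, an error larger than $x$ requires $k+1$ innovations to exceed $cx$ in modulus. ∎

*Proof of Proposition 4.4.* Step 1 of Appendix A applies to the working model with $Q(\eta)=e^{a\|\eta\|_1}$. Under an isolated gap, knowing $AW$ is equivalent to knowing $W_t$ for $t\notin\{\tau,\tau+1\}$ and $\delta=MW_\tau+W_{\tau+1}$. Also, $b^\top W$ equals $\phi^\top W_\tau$ plus a linear function of $AW$.

Up to bounded factors, the working posterior density of $W_\tau$ at $z$ is proportional to
$$\exp\{-a(\|z\|_1+\|\delta-Mz\|_1-\|\delta\|_1)\}.$$
With $\rho=\max_k\sum_i|M_{ik}|<1$, this expression lies between $e^{-a(1+\rho)\|z\|_1}$ and $e^{-a(1-\rho)\|z\|_1}$. The posterior of $W_\tau$ is therefore tight uniformly in the data. By (9), so is that of $\zeta$. The posterior median of $Z$ is thus within a constant of a linear function of $Y$, and Proposition 4.3(i) applies. ∎

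## Appendix E. Long-term records

*Proof of Theorem 4.5.* For the lower bound, choose a finite window containing the innovations of a minimizing hidden sequence. Reveal all measurement errors and all innovations outside the window. What remains is a noiseless model (3). Its matrix has finitely many columns, so finitely many of its rows carry all the information.

A null vector of this matrix generates a hidden sequence that is zero before the window. By observability, it is also zero at all sufficiently late times. The ambiguity number is therefore $d$, and Theorem 4.1 gives the lower bound.

For the upper bound, use the observations at times $-H,\dots,H$, and let $w$ contain the innovations at times $-H<t\le H$. Write
$$Y=O\alpha_{-H}+Aw+G,\qquad Z=o^\top\alpha_{-H}+b^\top w.$$
For large $H$, observability gives $O$ full column rank. The data $(I-OO^+)Y$ and the target $Z-o^\top O^+Y$ do not involve $\alpha_{-H}$, and they form a model (3). Its ambiguity number $d_H$ is the least number of nonzero innovations in a hidden sequence on the window that has $\phi^\top z_0\ne0$ and an arbitrary initial state $z_{-H}$.

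For large $H$ we have $d_H\le d$. A sequence attaining $d_H$ therefore has at most $d$ nonzero innovations. If $H$ is large enough, each side of time zero then contains $K$ consecutive times with $\Phi_t=\Phi$ and no innovations. By observability, the sequence vanishes on both stretches.

Setting it to zero beyond these stretches gives a finitely supported hidden sequence with the same $z_0$ and weight at most $d_H$. Hence $d_H=d$, and Theorem 4.1 gives the upper bound. ∎

## Appendix F. Details regarding the examples

*Proof of Theorem 4.6(i).* Hidden sequences vanish outside time $\tau$, so
$$d=\min\{\|z\|_0+\|Mz\|_0:\ \phi^\top z\ne0\}.$$
A unit vector at a knot in the support of $\phi$ gives $d\le6$.

Suppose that $z$ is nonzero at an interior knot and that $\|z\|_0+\|Mz\|_0\le5$. Link two knots in its support when their grid distance is at most two. Different components have disjoint closed neighbourhoods. We may therefore replace $z$ by its restriction to the component $U$ containing the interior knot.

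Since $|U|\le5$, this set spans at most nine rows and nine columns. After reflection, it misses the top and right sides of the grid.

Call a knot *exposed* if its closed neighbourhood contains exactly one element of $U$. The vector $Mz$ is nonzero at every exposed knot. The right neighbours of the knots in the rightmost column of $U$ are exposed, as are the upper neighbours of those in its top row. These knots are all distinct. So there are at least two exposed knots, and $|U|\le3$.

- If $|U|=1$, five knots are exposed.
- If $|U|=2$, the two closed neighbourhoods have sizes five and at least three, and they share at most two knots. At least four knots are exposed.
- If $|U|=3$, the weight bound allows only two exposed knots. The top row and the rightmost column of $U$ must then each contain one knot. The set $U$ must touch the left and bottom sides, since otherwise a left or lower neighbour is exposed. Every knot of $U$ must be adjacent to another, since otherwise it is itself exposed. Hence $U$ is a three-knot path in the corner block $\{1,2\}^2$. It contains the interior knot $(2,2)$, and so also $(1,2)$ or $(2,1)$. This puts two knots in its top row or rightmost column.

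Each case is a contradiction, so $d=6$. ∎

*Proof of Theorem 4.6(ii).* Observability fails only on a proper algebraic set: it holds when $M$ is diagonal with distinct entries and $\Phi$ has a row of ones.

The space $\{(z,-Mz):z\in\ker\Phi\}\subset\mathbb R^{2K}$ has dimension $K-N$ for almost every $\Phi$. Each vector in its reduced echelon basis has at least $K-N-1$ zeros, and one of these vectors has $\phi^\top z\ne0$. The sequence equal to this $z$ at time zero and to zero elsewhere gives $d\le K+N+1$.

For the converse, let $e_k$ denote the unit vectors. We first show that, for almost every $M$, the vectors $M^{l_j}e_{k_j}$ are independent for any $K$ distinct pairs $(l_j,k_j)$ with $l_j\ge0$. Take $M=X^{-1}\operatorname{diag}(\mu)X$. The determinant of these vectors, multiplied by $\det X$, is
$$\det\big(\mu_i^{l_j}X_{ik_j}\big)_{i,j}.$$
Different permutations give different monomials in $(\mu,X)$, so this polynomial is nonzero. The original determinant is therefore a nonzero polynomial in $M$. There are countably many choices of pairs, which proves the assertion.

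Fix such an $M$. Suppose that a nonzero, finitely supported hidden sequence has its nonzero innovations $v_j$ at the knots and times $(k_j,t_j)$, for $j=1,\dots,n$ with $n\le K+N$. For some large $t$,
$$\sum_jv_jM^{t-t_j}e_{k_j}=0.$$
By the assertion, the solutions $v$ of this equation form a space of dimension at most $N$. Their innovation vectors at the earliest time $\min_jt_j$ form a subspace $E\subset\mathbb R^K$ of dimension at most $N$.

Only countably many such subspaces arise, and none depends on $\Phi$. For almost every $\Phi$, each of them meets $\ker\Phi$ only at zero. But the first nonzero state of the hidden sequence equals its first innovation vector, so it lies in $E\cap\ker\Phi$. This contradiction gives $d\ge K+N+1$. ∎
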